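\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Zero level sets give the weak Pareto front of low-thrust transfers\\ for all but countably many initial masses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when the weak Pareto front of a propellant--time orbit transfer equals the zero level set of the Hamilton--Jacobi--Bellman value function of Vertovec, Ober-Bl\"obaum and Margellos. We assume a Lipschitz force field, a position constraint and a target with Lipschitz boundaries, and a start and a target that are disjoint and lie strictly inside the constraint. Neither convex dynamics nor an inward pointing condition is required. For every such initial position and velocity, the two sets coincide for all but countably many initial masses. This is sharp: any countable subset of an interval can be the set of exceptions there. For almost every mass, a local error bound with exponent $1/2$ holds. For every mass, and propellant budgets below an explicit threshold, the sets coincide, the error bound is linear, and the lowest zeros of the value function are exactly the strongly Pareto optimal costs.
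\end{abstract}

\section{Introduction}

Hamilton--Jacobi reachability describes a state-constrained control problem by the sign of a continuous function that solves a Hamilton--Jacobi--Bellman (HJB) equation \cite{BFZ,ML,ABZ}. D\'esilles and Zidani \cite{DZ} related the weak Pareto front of a multi-objective problem to the zero level set of such a function. Chorobura and Zidani \cite{CZ} showed that this level set contains the weak front of a convexified problem with a maximum running cost. Vertovec, Ober-Bl\"obaum and Margellos \cite{VOM} brought the method to low-thrust transfers with a target and a free final time. Their main result \cite[Thm.~3.3]{VOM} states that the weak front $\Sigma$ equals the zero level set of a value function $\vartheta$. Their later article \cite{VOM2} treats more general costs, again for convex dynamics, and works with the sublevel set instead.

The difficult inclusion is $\{\vartheta=0\}\subseteq\Sigma$. The argument in \cite{VOM} assumes convex velocity sets, uses an inward pointing control to move trajectories off the boundary, and leaves out the terminal term of $\vartheta$. For a spacecraft, however, the velocity set is the lateral surface of a cone. The inward pointing condition \cite{Soner} fails at boundary states with outward velocity, since thrust does not act directly on position, and the higher order substitute in \cite{CKR} concerns symmetric systems. The terminal term also matters: we show that the identity can be false in free space with a ball as target, even after convexification. Related pitfalls of level set theorems for differential games are discussed in \cite{HMFTH}.

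We prove the identity for the nonconvex spacecraft dynamics without a controllability hypothesis, under the regularity Assumptions \ref{as:F} and \ref{as:sets}. For each initial position and velocity it holds outside a countable set of initial masses, and nothing better than countability is true in general. We also bound the distance to $\Sigma$ in terms of $|\vartheta|$, which turns an error in the HJB solution into an error in the front. The bound is local and has exponent $1/2$ for almost every mass. No mass is exceptional if the propellant budget is too small to sustain full thrust until the target or the boundary can first be reached. In that range the bound is linear, and the weak Pareto optimality of \cite[Thm.~3.1]{VOM} improves to strong Pareto optimality.

The main idea is that a slightly lighter spacecraft has spare acceleration along its whole path, which can be spent on clearance from the constraints. The initial mass has been used before as a measure of reachability, see \cite{IA}. Our counting argument is modeled on the familiar fact that only countably many level sets of a function can have positive measure.

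The paper has five sections. Section II sets up the dynamics and the constraints. Section III introduces the value function and proves the main theorem. Section IV treats approximation, reconstruction and sharpness, and Section V concludes. Two lemmas are proved in the appendices.

\section{Modeling}

\subsection{Spacecraft equations of motion}

The state $r=(x,v,m)\in\R^d\times\R^d\times(0,\infty)$ consists of position, velocity and mass. With maximal thrust $T>0$ and exhaust velocity $c>0$, it evolves according to
\begin{equation}\label{eq:dyn}
\dot x=v,\quad \dot v=F(x,v)+\frac um,\quad \dot m=-\frac{|u|}{c},
\end{equation}
where the control is measurable and $|u|\le T$.

\begin{assumption}\label{as:F}
$F:\R^{2d}\to\R^d$ is Lipschitz, with constant $L_F$.
\end{assumption}

The rotating asteroid of \cite{VOM} corresponds to $d=3$ and $F=\nabla U-\Omega\times(\Omega\times x)-2\Omega\times v$. It satisfies the assumption once the potential $U$ is modified outside the permitted region.

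Boldface letters denote functions of time. The initial position and velocity $(x_0,v_0)$ are fixed throughout, while the initial mass $m_0$ is a parameter. For a path $\x\in W^{2,\infty}([0,t_f];\R^d)$ starting from $(x_0,v_0)$, put
\[
a_{\x}\coloneqq\ddot\x-F(\x,\dot\x).
\]
A \emph{trajectory} of \eqref{eq:dyn} is then a pair $\rr=(\x,\m)$, with $\m$ positive and Lipschitz, such that $\m|a_\x|=-c\,\dot\m\le T$ almost everywhere. Convexifying the velocity sets gives the \emph{relaxed trajectories}, defined by
\begin{equation}\label{eq:rel}
\m\,|a_\x|\le-c\,\dot\m\le T .
\end{equation}

Let $\mathcal R(\underline m,\overline m,\bar t)$ be the family of relaxed trajectories with $0<\underline m\le\m\le\overline m$ and $t_f\le\bar t$. By Gronwall's lemma, $\x$, $\dot\x$ and $\ddot\x$ are uniformly bounded on this family. We use two classical facts \cite{AC}. First, after time is rescaled to $[0,1]$, the family is compact for convergence of $t_f$ and uniform convergence of $(\x,\dot\x,\m)$ (Filippov). Second, every relaxed trajectory is such a limit of trajectories with the same initial state and duration (Filippov--Wa\.zewski).

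\subsection{State constraints}

The position must stay in $\mathcal K\coloneqq\{x: g(x)\le0\}$, and the transfer must end in $\mathcal C\coloneqq\{(x,v):\nu(x,v)\le0\}$. We write $\partial$ for Clarke's generalized gradient \cite{Clarke}.

\begin{assumption}\label{as:sets}
The functions $g$ and $\nu$ are Lipschitz, with $0\notin\partial g$ at the zeros of $g$ and $0\notin\partial\nu$ at the zeros of $\nu$. Moreover, $g(x)<0$ for all $(x,v)\in\mathcal C$, and $g(x_0)<0<\nu(x_0,v_0)$.
\end{assumption}

This covers the spherical shell of \cite{VOM} with a ball as target, as well as keep-out zones with corners. With $a\vee b\coloneqq\max(a,b)$, define the constraint violation
\[
V(\rr)\coloneqq\nu(\x(t_f),\dot\x(t_f))\vee\max_{t\in[0,t_f]}g(\x(t)).
\]
We call $\rr$ \emph{admissible} if $V(\rr)\le0$.

\begin{remark}
As in \cite{VOM2}, the target is closed and restricts only position and velocity. We also leave the mass bounds out of $g$. Mass is nonincreasing, so the upper bound is redundant, and including it would force $V\ge0$ when the tank starts full. The dry mass bound is imposed, as in \cite{VOM}, by restricting the budgets $z$ below to $z_1<-m_{\mathrm{dry}}$.
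\end{remark}

The following auxiliary lemma allows us to work with relaxed trajectories. It is in the spirit of lossless convexification \cite{AP} and of the constrained bang-bang theorem of Cerf and Mariconda for scalar linear equations \cite{CM}.

\begin{lemma}\label{lem:exact}
For every relaxed trajectory that stays in $\mathcal K$, there is a trajectory that stays in $\mathcal K$ and has the same duration, initial state and terminal state.
\end{lemma}

Appendix \ref{app:exact} contains the proof.

\section{Optimal Control Problem}

We minimize the vector cost
\[
J(\rr)\coloneqq(-\m(t_f),\,t_f)
\]
over admissible trajectories of any duration with $\m(0)=m_0$. Assumptions \ref{as:F} and \ref{as:sets} are in force from now on.

\subsection{Pareto optimality}

Inequalities between vectors are componentwise, and $\one\coloneqq(1,1)$. A \emph{budget} is a point of the half-plane $\Z\coloneqq\{z\in\R^2:z_1<0\}$, which contains all costs.

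\begin{definition}
A budget $z$ is \emph{attainable} if some admissible trajectory has $J\le z$. The \emph{weak Pareto front} $\Sigma_{m_0}$ is the set of attainable budgets $z$ for which no admissible trajectory has $J<z$. The \emph{strong Pareto front} $\mathcal F_{m_0}$ is the set of attainable budgets $z$ for which every admissible trajectory with $J\le z$ has $J=z$.
\end{definition}

In the open quadrant above the utopian point (the componentwise infimum of the costs), $\Sigma_{m_0}$ consists of the first attainable point on each ray from that point. This is the description used in \cite{VOM}.

To measure distances to the front we use the scalarization of Pascoletti and Serafini \cite{PS},
\[
D(m_0,z)\coloneqq\inf_{\rr\ \mathrm{admissible}}\ \bigvee_{i=1}^2\big(J_i(\rr)-z_i\big),\quad z\in\R^2,
\]
with $\inf\emptyset=+\infty$. If an admissible trajectory exists, then $D(m_0,\cdot)$ is finite and $1$-Lipschitz in the maximum norm, and
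\begin{equation}\label{eq:shift}
D(m_0,z+s\one)=D(m_0,z)-s .
\end{equation}
Hence $D$ is the signed distance, in that norm, to the curve $\{D=0\}$.

\begin{lemma}\label{lem:mono}
The function $m\mapsto D(m,z)+m$ is nondecreasing.
\end{lemma}
\begin{proof}
Let $(\x,\m)$ be admissible with $\m(0)=m$, and let $0<m'<m$. Then $(\x,(m'/m)\m)$ is an admissible trajectory with initial mass $m'$. Its final mass is at least $\m(t_f)-(m-m')$.
\end{proof}

\subsection{Auxiliary value function}

Following \cite{VOM}, let
\begin{equation}\label{eq:theta}
\vartheta(m_0,z)\coloneqq\inf_{\rr}\ \Big\{V(\rr)\vee\bigvee_{i=1}^2\big(J_i(\rr)-z_i\big)\Big\},
\end{equation}
where $\rr$ ranges over all trajectories with $\m(0)=m_0$. This function is finite, nonincreasing in $z$ and $1$-Lipschitz in $z$. Allowing relaxed trajectories does not change the infimum. If $\vartheta(m_0,z)<-z_1$, a minimizing sequence eventually lies in some $\mathcal R(\underline m,m_0,\bar t)$, so a relaxed minimizer exists.

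For context we recall how $\vartheta$ is computed \cite{ABZ,VOM}; our proofs use only \eqref{eq:theta}. One has $\vartheta=\inf_{t\ge0}\{\omega(r_0,z_1,t)\vee(t-z_2)\}$, where $r_0=(x_0,v_0,m_0)$ and $\omega$ is the viscosity solution of
\begin{gather*}
\min\{\partial_t\omega+H(r,\nabla_r\omega),\ \omega-g\}=0,\\
\omega|_{t=0}=(-m-z_1)\vee\nu\vee g,\\
H(r,q)=-q_x\cdot v-q_v\cdot F+T\Big[\Big(\frac{|q_v|}{m}+\frac{q_m}{c}\Big)\vee0\Big].
\end{gather*}
Here $1/m$ is truncated below a small mass $\underline m$, which does not affect $\vartheta$ where $\vartheta<-z_1-\underline m$.

We omit the argument $m_0$ when it is fixed.

\begin{proposition}\label{prop:basic}
For $z\in\Z$,
\[
z\text{ is attainable}\iff D(z)\le0\iff\vartheta(z)\le0 .
\]
Moreover, $\Sigma_{m_0}=\{z\in\Z:D(z)=0\}$, and $\vartheta(z)$ lies between $0$ and $D(z)$.
\end{proposition}
\begin{proof}
An attainable budget has $D\le0$, and $\vartheta\le D\vee0$ always holds. If $\vartheta(z)\le0$, a relaxed minimizer has $V\le0$ and $J\le z$, so $z$ is attainable by Lemma \ref{lem:exact}. This proves the equivalences. Since $D(z)<0$ exactly when some admissible trajectory has $J<z$, the formula for $\Sigma_{m_0}$ follows. Finally, if $\vartheta(z)<0$, then nearly minimizing trajectories are admissible, so $D(z)\le\vartheta(z)$.
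\end{proof}

Thus $|\vartheta|\le|D|$, and $\vartheta$ vanishes on $\Sigma_{m_0}$. We seek the converse statements, namely the identity
\begin{equation}\label{eq:id}
\Sigma_{m_0}=\{z\in\Z:\vartheta(m_0,z)=0\}
\end{equation}
and, on compact sets $Z\subset\Z$, the error bound
\begin{equation}\label{eq:eb}
\min\{|D(m_0,z)|,1\}\le C\,|\vartheta(m_0,z)|^\gamma,\quad z\in Z .
\end{equation}
The constant $C$ may depend on the data, on $m_0$ and on $Z$.

Let $\tau\in(0,\infty]$ be the infimum of the times at which some trajectory with initial mass $m_0$, admissible or not, meets $\{g=0\}$ or $\mathcal C$. Set
\[
z_1^\sharp\coloneqq-m_0+T\tau/c,\qquad \Z^\sharp\coloneqq\{z\in\Z:z_1<z_1^\sharp\}.
\]
The budgets in $\Z^\sharp$ allow less propellant than full thrust consumes in time $\tau$.

The next lemma takes the place of the inward pointing condition. Part (a) exchanges initial mass for clearance at a linear rate. Part (b) sheds the same mass by burning it early in the flight.

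\begin{lemma}\label{lem:trade}
Fix $\mathcal R=\mathcal R(\underline m,\overline m,\bar t)$.

(a) There are $L,s_0>0$ with the following property. If $\rr\in\mathcal R$, $V(\rr)\le\delta$, $|\delta|\le s_0$ and $0\le s\le s_0$, then there is a relaxed trajectory $\tilde\rr$ of the same duration with $\tilde\m(0)=\m(0)-Ls$ and
\begin{equation}\label{eq:trade}
V(\tilde\rr)\le\delta-s,\qquad \tilde\m(t_f)\ge\m(t_f)-2Ls .
\end{equation}

(b) Fix $m_0$ and suppose that $\underline m>-z_1^\sharp$. For the members of $\mathcal R$ with $\m(0)=m_0$, the same statement holds with $\tilde\m(0)=m_0$.
\end{lemma}

Appendix \ref{app:trade} contains the proof. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:F} and \ref{as:sets} hold.
\begin{enumerate}
\item The identity \eqref{eq:id} holds for all $m_0>0$ outside an at most countable set.
\item For almost every $m_0>0$ and every compact $Z\subset\Z$, the bound \eqref{eq:eb} holds with $\gamma=1/2$, and the area of $\{z\in Z:|\vartheta|\le\delta\}$ is $O(\delta)$ as $\delta\to0$.
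\item For every $m_0>0$ and every compact $Z\subset\Z^\sharp$, the bound \eqref{eq:eb} holds with $\gamma=1$. In particular, the two sets in \eqref{eq:id} agree on $\Z^\sharp$.
\item For every $m_0>0$, a budget $z$ with $z_1\le z_1^\sharp$ belongs to $\mathcal F_{m_0}$ if and only if
\begin{equation}\label{eq:low}
z_2=\min\{t\in\R:\vartheta(m_0,(z_1,t))=0\}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Parts 1 and 2.} Let $m^*\in[0,\infty]$ be the supremum of the initial masses for which an admissible trajectory exists, with $m^*=0$ if there are none. If $m_0>m^*$, then $\vartheta>0$ on $\Z$ by Proposition \ref{prop:basic}, and both claims follow from continuity. We count $m^*$ among the exceptions and assume $m_0<m^*$.

By Lemma \ref{lem:mono} and the Lipschitz continuity of $D$ in $z$, the function
\[
\Psi(m)\coloneqq\int_\R\big(D(m,(y,0))+m\big)e^{-|y|}\,dy
\]
is finite and nondecreasing on $(0,m^*)$. For small $\varepsilon>0$ put
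\[
\Delta_\varepsilon(y)\coloneqq D(m_0+\varepsilon,(y,0))-D(m_0-\varepsilon,(y,0))+2\varepsilon .
\]
This function is nonnegative and $2$-Lipschitz, and
\begin{equation}\label{eq:int}
\int_\R\Delta_\varepsilon(y)e^{-|y|}dy=\psi(\varepsilon),
\end{equation}
where $\psi(\varepsilon)\coloneqq\Psi(m_0+\varepsilon)-\Psi(m_0-\varepsilon)$. If $\eta=\min\{\Delta_\varepsilon(y),1\}$, then $\Delta_\varepsilon\ge\eta/2$ within distance $\eta/4$ of $y$. Therefore
\begin{equation}\label{eq:sup}
\min\{\Delta_\varepsilon(y),1\}^2\le4e^{|y|+1}\psi(\varepsilon).
\end{equation}

Fix a compact $Z\subset\Z$. Take $L$ from Lemma \ref{lem:trade}(a) with $\underline m=-\frac12\max_Zz_1$, $\overline m=m_0+1$ and $\bar t=1+\max_Z|z_2|$. Let $z\in Z$ satisfy $|\vartheta(m_0,z)|\le\delta$, where $\delta>0$ is small, and set $\varepsilon=2L\delta$ and $C_1=4L+2$. We claim that
\begin{equation}\label{eq:sand}
D(m_0-\varepsilon,z)\le C_1\delta,\quad D(m_0+\varepsilon,z)\ge-C_1\delta .
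\end{equation}

For the first inequality, take a relaxed minimizer of \eqref{eq:theta}. It has $V\le\delta$ and $J\le z+\delta\one$. Lemma \ref{lem:trade}(a) with $s=2\delta$, followed by Lemma \ref{lem:exact}, gives an admissible trajectory with initial mass $m_0-\varepsilon$ and $J\le z+C_1\delta\one$.

If the second inequality failed, some trajectory with initial mass $m_0+\varepsilon$ would have $V\le0$ and $J\le z-C_1\delta\one$. Lemma \ref{lem:trade}(a) with $s=2\delta$ would turn it into a relaxed trajectory with initial mass $m_0$, $V\le-2\delta$ and $J\le z-2\delta\one$. Then $\vartheta(m_0,z)\le-2\delta$, a contradiction.

Write $\Delta=\Delta_\varepsilon(z_1-z_2)$. Lemma \ref{lem:mono} and \eqref{eq:shift} give
\[
D(m_0+\varepsilon,z)-\Delta\le D(m_0,z)\le D(m_0-\varepsilon,z)+\Delta .
\]
Together with \eqref{eq:sand}, this yields
\begin{equation}\label{eq:master}
|D(m_0,z)|\le C_1\delta+\Delta_{2L\delta}(z_1-z_2).
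\end{equation}

Suppose that $\Psi$ is continuous at $m_0$ and $\vartheta(m_0,z)=0$. Letting $\delta\to0$ in \eqref{eq:master} and using \eqref{eq:sup} gives $D(m_0,z)=0$. A monotone function has at most countably many discontinuities, so Part 1 follows.

At almost every $m_0$ the function $\Psi$ is differentiable, so $\psi(\varepsilon)=O(\varepsilon)$. Letting $\delta$ decrease to $|\vartheta(m_0,z)|$ in \eqref{eq:master} and using \eqref{eq:sup} gives \eqref{eq:eb} with $\gamma=1/2$ where $|\vartheta|$ is small. Elsewhere it suffices to enlarge $C$. By \eqref{eq:shift} and \eqref{eq:master}, the points of $Z$ with $|\vartheta|\le\delta$ and $z_1-z_2=y$ have $z_2$ in an interval of length $2C_1\delta+2\Delta_{2L\delta}(y)$. Integrating over the bounded range of $y$ and using \eqref{eq:int} gives the area bound.

\emph{Part 3.} We first show that for each compact $Z\subset\Z^\sharp$ there are $C_2,s_1>0$ such that
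\begin{equation}\label{eq:key}
\vartheta(z_1+C_2s,\,z_2-s)\le\vartheta(z)-s
\end{equation}
whenever $z\in Z$, $|\vartheta(z)|\le s_1$ and $0\le s\le s_1$.

Choose $\underline m$ with $0\vee(-z_1^\sharp)<\underline m<-\max_Zz_1$, and choose $\bar t$ as before. For small $s_1$, a relaxed minimizer for $z$ lies in $\mathcal R(\underline m,m_0,\bar t)$. Let $M$ be a common Lipschitz constant of $t\mapsto\nu(\x(t),\dot\x(t))$ on $\mathcal R(\underline m/2,m_0,\bar t)$. Since $\nu(x_0,v_0)>0$, the duration of the minimizer has a uniform positive lower bound.

Apply Lemma \ref{lem:trade}(b) with $\delta=\vartheta(z)$ and with $(1+2M)s$ in place of $s$, and stop the resulting relaxed trajectory $2s$ earlier. Stopping raises $V$ by at most $2Ms$ and does not lower the final mass. The outcome satisfies $V\le\delta-s$ and
\[
J_1\le z_1+\delta+2L(1+2M)s,\qquad J_2\le z_2+\delta-2s .
\]
This proves \eqref{eq:key} with $C_2=2L(1+2M)+1$.

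Now take the constants in \eqref{eq:key} for a compact neighborhood of $Z$ in $\Z^\sharp$. Let $z\in Z$ and $|\vartheta(z)|\le\delta$, with $\delta>0$ small. By \eqref{eq:key} and monotonicity, $\vartheta(z+C_2\delta\one)\le0$, so $D(z)\le C_2\delta$. Next put $z'=z-2C_2\delta\one$, so that $|\vartheta(z')|\le(2C_2+1)\delta$. If $\vartheta(z')\le0$, then \eqref{eq:key} at $z'$ with $s=2\delta$ gives $\vartheta(z)\le-2\delta$, which is false. Hence $D(z')>0$, that is, $D(z)>-2C_2\delta$. We conclude that $|D|\le2C_2|\vartheta|$ where $|\vartheta|$ is small, which proves Part 3.

\emph{Part 4.} The function $\vartheta$ is continuous and satisfies $\vartheta(z)\ge-z_2$. Hence \eqref{eq:low} says exactly that $z$ is the lowest attainable budget on its vertical line. Every point of $\mathcal F_{m_0}$ has this property.

Conversely, assume \eqref{eq:low}, and let $w\le z$ be the cost of an admissible trajectory. Suppose that $w_1<z_1$, so that $w\in\Z^\sharp$. For small $s>0$ the budget $(w_1+C_2s,w_2-s)$ is attainable, by \eqref{eq:key} if $\vartheta(w)=0$ and by continuity if $\vartheta(w)<0$. Then $(z_1,z_2-s)$ is attainable, contrary to \eqref{eq:low}. Thus $w_1=z_1$, and \eqref{eq:low} forces $w_2=z_2$.
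\end{proof}

If the target can be reached no later than the boundary, the exceptional masses are identified by a scalar test.

\begin{corollary}\label{cor:test}
Suppose that $z_1^\sharp<0$ and that some trajectory reaches $\mathcal C$ at time $\tau$. Then Part 4 describes all of $\mathcal F_{m_0}$. Moreover, \eqref{eq:id} holds if and only if $\tau$ is the infimum of the durations of the trajectories with $V<0$.
\end{corollary}
\begin{proof}
The given trajectory is admissible and has cost at most $z^\sharp\coloneqq(z_1^\sharp,\tau)$. No admissible trajectory is faster, so $\mathcal F_{m_0}\subset\{z_1\le z_1^\sharp\}$.

Every trajectory has $J_1\le-m_0+Tt_f/c$. The condition on durations is therefore equivalent to $\vartheta<0$ on $\{z\in\Z:z>z^\sharp\}$. As $D<0$ there, \eqref{eq:id} implies the condition. Conversely, assume the condition and let $D(z)<0$, so that $z_2>\tau$. If $z_1>z_1^\sharp$, then $\vartheta(z)<0$. Otherwise, for small $s>0$, the point $z-s\one$ lies in $\Z^\sharp$ and has $D<0$. Part 3 then gives $\vartheta(z)\le\vartheta(z-s\one)<0$.
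\end{proof}

The exceptions disappear if mass may be left behind at departure. The value function of that problem comes from the same HJB solution, since mass is a state variable.

\begin{corollary}\label{cor:free}
Let the initial mass be free in $(0,m_0]$. Define the fronts and $D$ for this problem, and replace $\vartheta$ by $\inf_{0<m\le m_0}\vartheta(m,\cdot)$. Then, for every $m_0>0$, Parts 3 and 4 of Theorem \ref{thm:main} hold on all of $\Z$.
\end{corollary}
\begin{proof}
The compact families $\mathcal R$ allow the initial mass to vary, so relaxed minimizers exist and Proposition \ref{prop:basic} holds as before. In the proof of \eqref{eq:key} we may now use Lemma \ref{lem:trade}(a), which does not require $\underline m>-z_1^\sharp$. The rest of the proofs of Parts 3 and 4 is unchanged.
\end{proof}

\section{Numerical Approximation and Results}

\subsection{Numerical approximation of $\Sigma_{m_0}$}

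The error bound applies to any method that approximates $\vartheta$ uniformly. Distances are taken in the maximum norm.

\begin{proposition}\label{prop:num}
Let \eqref{eq:eb} hold on a compact neighborhood $Z'\subset\Z$ of a compact set $Z$. Let $\tilde\vartheta$ be continuous with $|\tilde\vartheta-\vartheta|\le\delta$ on $Z'$. If $\delta>0$ is small enough, every zero of $\tilde\vartheta$ in $Z$ is within $C\delta^\gamma$ of $\Sigma_{m_0}$, and every point of $\Sigma_{m_0}\cap Z$ is within $2C\delta^\gamma$ of a zero of $\tilde\vartheta$.
\end{proposition}
\begin{proof}
If $\tilde\vartheta(z)=0$, then $|D(z)|\le C\delta^\gamma$ and $z+D(z)\one\in\Sigma_{m_0}$. If $z\in\Sigma_{m_0}\cap Z$, then $D=\mp2C\delta^\gamma$ at the points $z\pm2C\delta^\gamma\one$. There $\vartheta$ has the sign of $D$, and $|\vartheta|>\delta$ by \eqref{eq:eb}. So $\tilde\vartheta$ changes sign between the two points.
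\end{proof}

An error $\delta$ in the value function thus displaces the front locally by $O(\delta)$ in $\Z^\sharp$ for every mass, and by $O(\sqrt\delta)$ in $\Z$ for almost every mass.

\subsection{Optimal trajectory reconstruction}

Choose $z_1<0$ with $z_1\le z_1^\sharp$ such that $\vartheta(z_1,\cdot)$ has a zero, and define $z_2$ by \eqref{eq:low}. By Proposition \ref{prop:basic}, some trajectory of the original system \eqref{eq:dyn} attains the infimum in \eqref{eq:theta}. By Theorem \ref{thm:main}, every such trajectory has cost exactly $z$ and is strongly Pareto optimal. No comparison between different propellant budgets is needed.

Consider the Castalia data of \cite{VOM}, with a target satisfying Assumption \ref{as:sets}. The $0.2$ kg of propellant last $80$ s at full thrust, and the thrust acceleration is at most $0.1$ m/s$^2$. The spacecraft starts at $2.6$ m/s, more than $2.6$ km from the boundary of $\mathcal K$. Even with the generous bound $|F|\le0.1$ m/s$^2$, it travels less than $0.9$ km in $80$ s. If $\tau\ge80$ s, then $\Z^\sharp$ contains every budget that the tank allows. Otherwise $\tau$ is attained, by compactness and Lemma \ref{lem:exact}, and the contact is with the target, so Corollary \ref{cor:test} applies. In both cases Part 4 gives the entire strong Pareto front within the capacity of the tank.

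\subsection{Sharpness}

We now show that neither the exceptional set in Part 1 nor the threshold in Part 3 can be improved in general. Let $F=0$, $T=c=1$, $x_0=0$ and $v_0=e$, where $e\in\R^d$ is a unit vector.

\begin{proposition}\label{prop:sharp}
(a) Let $m_0\ge2$, and let $g$ be negative on $\{|x|\le2\}$. There is a closed ball $\mathcal C$, with $\nu$ its signed distance, for which $\{z\in\Z:\vartheta=0\}$ has nonempty interior. In particular, \eqref{eq:id} fails.

(b) Let $E\subset(2,3)$ be at most countable, and let $g\equiv-1$. There is a function $\nu$ satisfying Assumption \ref{as:sets} such that, for $m_0\in(2,3)$, the identity \eqref{eq:id} fails exactly when $m_0\in E$. For these masses $\vartheta$ vanishes on $[z_1^\sharp,0)\times I$, where $I$ is an interval of positive length.
\end{proposition}
\begin{proof}
Write $p=x\cdot e$ and $w=v\cdot e-1$, and let $m_0\ge2$. Full thrust along $e$ gives $w=W(t)\coloneqq-\ln(1-t/m_0)$ and $p=X(t)\coloneqq m_0\Phi(W(t))$, where
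\[
\Phi(w)\coloneqq\int_0^w(1+\sigma)\exp(-\sigma)\,d\sigma .
\]
The inverse of $W$ is $t(w)=m_0(1-\exp(-w))$.

Consider any trajectory with $t_f\le1$. It has $|a_\x|\le\dot W\le1$. Hence $p\ge0$, and the difference between $W(t)$ and the current value of $w$ is nonnegative and nondecreasing. If the terminal values $(p,w)$ have $w\ge0$, it follows that $t_f\ge t(w)$ and $p\ge X(t_f)-t_f(W(t_f)-w)$. Since $\dot X\ge1$ and $\dot W\le1$ on $[0,1]$, we obtain
\begin{equation}\label{eq:reach}
t_f\ge t(w),\qquad p\ge X(t(w))=m_0\Phi(w).
\end{equation}

(a) The region $\{w>0,\ p\le m_0\Phi(w)\}$ has smooth boundary near the state reached by full thrust at time $1/2$. Let $\mathcal C$ be a small ball in this region whose boundary passes through that state. Then $(1/2-m_0,1/2)$ is attainable. By \eqref{eq:reach}, no trajectory with $t_f\le1$ ends in the interior of $\mathcal C$. Therefore $\vartheta=0$ on $[1/2-m_0,0)\times[1/2,1]$, whereas $\Sigma_{m_0}$ has empty interior by \eqref{eq:shift}.

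(b) Enumerate $E$ as $m_1,m_2,\dots$ and consider, on $[2,3]$, the strictly increasing function
\[
m\mapsto\frac16+\kappa\Big(m-2+\sum_{j:\,m_j<m}2^{-j}\Big),
\]
where $\kappa>0$ is chosen so that its value at $3$ is $1/3$. Its nondecreasing left inverse $\mu:[1/6,1/3]\to[2,3]$ is Lipschitz and onto. The set $\mu^{-1}(m)$ is an interval of positive length exactly when $m\in E$.

Put $P=\mu\Phi$ on $[1/6,1/3]$. Extend $P$ continuously, as a constant to the right and with slope $3$ to the left. Since $0<\Phi'\le1$ on $[0,\infty)$, we have $P<2\Phi$ on $[0,1/6)$ and $P<0$ on $(-\infty,0]$. The function $\nu\coloneqq p-P(w)$ satisfies Assumption \ref{as:sets}, because its derivative in $p$ is $1$ and $P(0)<0$.

Fix $m_0\in(2,3)$ and write $\mu^{-1}(m_0)=[w^-,w^+]$. Then $w^+<1/3$ and $t(w^+)<1$. By \eqref{eq:reach}, a trajectory with $t_f\le1$ can end with $\nu\le0$ only if $w\ge w^-$, and with $\nu<0$ only if $w>w^+$. Full thrust gives $\nu=0$ at time $t(w^-)$ and $\nu<0$ just after time $t(w^+)$. Thus $\tau=t(w^-)$, while the infimum in Corollary \ref{cor:test} is $t(w^+)$. So \eqref{eq:id} fails exactly when $w^-<w^+$. In that case $\vartheta=0$ on $[z_1^\sharp,0)\times[t(w^-),t(w^+)]$, as in (a).
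\end{proof}

Convexification changes neither $\vartheta$ nor the attainable budgets, so both examples persist for the convexified dynamics.

\section{Conclusion}

Under Assumptions \ref{as:F} and \ref{as:sets}, the zero level set of the value function is the weak Pareto front for all but countably many initial masses. The exceptional masses can be dense in an interval. Below an explicit propellant threshold there are no exceptions, the value function is locally comparable to the signed distance to the front, and its lowest zeros form the strong front. We do not know whether the exponent $1/2$ in Theorem \ref{thm:main} is optimal. Our constants come from compactness, and computable values would be needed to certify a particular grid.

\appendices

\section{Proof of Lemma \ref{lem:exact}}\label{app:exact}

The proof uses the Baire category method for bang-bang problems, see \cite{BP}.

\begin{proof}
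\emph{Step 1: burning the excess first.} Given the relaxed trajectory $(\x,\m)$, set $\ell(t)=\m(0)-Tt/c$ and
\[
\bar\m(t)=\m(t_f)\exp\Big(\frac1c\int_t^{t_f}|a_\x|\Big).
\]
By \eqref{eq:rel}, both functions are at most $\m$. Since $\ell(0)=\m(0)$ and $\bar\m(t_f)=\m(t_f)$, there is a time $t_1$ with $\ell(t_1)=\bar\m(t_1)>0$. On $[t_1,t_f]$ the pair $(\x,\bar\m)$ solves \eqref{eq:dyn}, because $-c\,\dot{\bar\m}=\bar\m|a_\x|\le T$. We may assume $t_1>0$.

On $[0,t_1]$ put $\alpha=T/\ell$. Let $\mathcal X$ be the set of paths in $\mathcal K$ that satisfy $|a|\le\alpha$ almost everywhere and have the same position and velocity as $\x$ at $0$ and $t_1$. It contains the restriction of $\x$. It suffices to find a member of $\mathcal X$ with $|a|=\alpha$ almost everywhere, since this path and $\ell$ solve \eqref{eq:dyn} on $[0,t_1]$.

\emph{Step 2: a continuity point.} The set $\mathcal X$ is compact in $C^1$, and $C^1$ convergence in $\mathcal X$ implies weak $L^2$ convergence of $a$. The bounded functional $Q=\int_0^{t_1}|a|^2$ is therefore lower semicontinuous. By Baire's theorem it has a point of continuity, which we again call $\x$. Weak convergence and convergence of norms then show that $a_{\x_k}\to a_\x$ in $L^2$ whenever $\x_k\to\x$ in $\mathcal X$.

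Suppose that $S=\{t:|a_\x|\le\alpha-\eta\}$ has positive measure for some $\eta>0$. We construct paths that contradict this convergence.

Let $t_*\in(0,t_1)$ be a density point of $S$. There are a unit vector $e$ and $\kappa\in(0,1)$ such that the cone
\[
\mathcal N=\{b(e+\zeta):b\ge0,\ |\zeta|\le\kappa\}
\]
satisfies $x+y\in\mathcal K$ for all $x\in\mathcal K$ near $\x(t_*)$ and all small $y\in\mathcal N$. This is clear if $g(\x(t_*))<0$. Otherwise it follows by separating $\partial g(\x(t_*))$ from $0$ and using the upper semicontinuity of $\partial g$ and Lebourg's mean value theorem \cite{Clarke}.

\emph{Step 3: a perturbation in the cone.} For $h,\varepsilon\in(0,1)$ with $t_*+3h<t_1$, we seek $\y$ supported in $[t_*,t_*+3h]$ of the form $\y(t_*+h\sigma)=\varepsilon h^2Y(\sigma)$. Let $S_h=\{\sigma\in[0,3]:t_*+h\sigma\in S\}$, whose measure tends to $3$ as $h\to0$. The requirement $a_{\x+\y}=a_\x+\varepsilon A\,1_{S_h}$ reads
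\begin{equation}\label{eq:Y}
Y''=G(\sigma,Y,Y')+A\,1_{S_h},
\end{equation}
where
\[
G=\varepsilon^{-1}\big[F(\x+\varepsilon h^2Y,\dot\x+\varepsilon hY')-F(\x,\dot\x)\big].
\]
The function $G$ vanishes at $Y=Y'=0$ and has Lipschitz constant at most $L_Fh$ in $(Y,Y')$.

Take $A=e$ on $[0,1]\cup[2,3]$. On $(1,2)$ take
\[
A=-2e+p+q\sigma+\frac{\eta}{2\varepsilon}\sin(k\sigma)\,e,
\]
with $(p,q)$ in the closed unit ball of $\R^{2d}$. By the Riemann--Lebesgue lemma and equicontinuity, we can choose $k\ge1/\varepsilon$ so that $\frac{\eta}{2\varepsilon}|\int_1^\sigma1_{S_h}\sin(k\,\cdot)|\le h$ for all $\sigma\in[1,2]$. Solve \eqref{eq:Y} forward on $[0,2]$ from zero data at $0$, and backward on $[2,3]$ from zero data at $3$.

By Gronwall's lemma, as $h\to0$ these solutions converge in $C^1$, uniformly in $\varepsilon,p,q$, to the solutions of $Y''=A$ with the sine term removed. For $p=q=0$ the limit equals
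\[
\tfrac12\sigma^2e,\quad\big(\tfrac12+(\sigma-1)(2-\sigma)\big)e,\quad\tfrac12(3-\sigma)^2e
\]
on the three unit intervals, and it is $C^1$. The mismatch of $(Y,Y')$ at $\sigma=2$ is thus a continuous function $\Lambda_h(p,q)$ that converges uniformly to the invertible linear map
\[
\Lambda(p,q)=\big(\tfrac12p+\tfrac23q,\ p+\tfrac32q\big).
\]
For small $h$, Brouwer's theorem applied to $\mathrm{id}-\Lambda^{-1}\Lambda_h$ gives a zero $(p,q)$ of $\Lambda_h$. This zero tends to $0$ with $h$, uniformly in $\varepsilon$. With this choice $Y\in W^{2,\infty}([0,3])$, and $Y\in\mathcal N$ on $[1,2]$ for small $h$.

On $[0,1]$ let $\lambda(\sigma)=|S_h\cap[0,\sigma]|$ and $N(\sigma)=\max_{[0,\sigma]}|Y'|$. Then $|Y|\le N$, and \eqref{eq:Y} gives $N\le\lambda+2L_FhN$. If $4L_Fh\le\kappa$, it follows that $N\le2\lambda$ and $|Y'-\lambda e|\le\kappa\lambda$. Integration shows that $Y\in\mathcal N$ on $[0,1]$. The same argument in reversed time applies on $[2,3]$.

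\emph{Step 4: the contradiction.} Fix such an $h$ and let $\varepsilon\to0$. Eventually $|\varepsilon A|\le\eta$ and $\x+\y$ stays in $\mathcal K$, so $\x+\y\in\mathcal X$. Moreover, $\y\to0$ in $C^1$, while
\[
\|a_{\x+\y}-a_\x\|_{L^2}^2\to\tfrac18h\eta^2\,|S_h\cap[1,2]|>0 .
\]
This contradicts Step 2. Hence $|a_\x|=\alpha$ almost everywhere.
\end{proof}

\section{Proof of Lemma \ref{lem:trade}}\label{app:trade}

\begin{proof}
In case (a) put $t_0=0$. In case (b) restrict $\mathcal R$ to initial mass $m_0$, and choose $t_0\in[0,\tau)$ with $\underline m>m_0-Tt_0/c$.

\emph{Step 1: descent directions.} Let $\phi$ be $g$ or $\nu$, and let $B$ be a closed ball containing all its arguments along $\mathcal R$. At a zero $y_j$ of $\phi$, separate $\partial\phi(y_j)$ from $0$. By upper semicontinuity there are a vector $e_j$ and $\rho_j>0$ such that $\zeta\cdot e_j\le-1$ whenever $\zeta\in\partial\phi(y)$ and $|y-y_j|<2\rho_j$. Cover the zeros in $B$ by finitely many balls $\{|y-y_j|<\rho_j\}$. A subordinate partition of unity combines the $e_j$ into a smooth, compactly supported field $n_\phi$.

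For small $\beta>0$ the partition sums to one on $B\cap\{|\phi|\le\beta\}$. On this set, after decreasing $\beta$, Lebourg's theorem gives
\begin{equation}\label{eq:desc}
\phi(y+s\,n_\phi(y))\le\phi(y)-s,\qquad0\le s\le\beta .
\end{equation}

\emph{Step 2: the ends of the path.} For sufficiently small $\beta,h>0$, every $\rr\in\mathcal R$ has the following properties.
\begin{itemize}
\item[(i)] $g<-\beta$ and $\nu>\beta$ along $\rr$ at all times up to $t_0+2h$.
\item[(ii)] If $V(\rr)\le\beta$, then $t_f>t_0+2h$, and $g<-\beta$ along $\rr$ on $[t_f-h,t_f]$.
\end{itemize}
In case (a), property (i) follows from $g(x_0)<0<\nu(x_0,v_0)$ and the bounds on $\dot\x$ and $\ddot\x$. In case (b), Lemma \ref{lem:exact}, applied up to the first contact, shows that no relaxed trajectory meets $\{g=0\}$ or $\mathcal C$ before time $\tau$. Compactness of $\mathcal R$ then gives (i) once $t_0+2h<\tau$.

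The first claim in (ii) follows from (i). For the second, Assumption \ref{as:sets} and compactness give $\beta'>0$ such that $\nu\le\beta'$ implies $g\le-\beta'$ on the bounded set of states in question. The bound on $\dot\x$ then gives (ii).

\emph{Step 3: the new path.} Let $s_0\le\beta/2$, and let $\rr,\delta,s$ be as in the lemma. Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[h,\infty)$. Write $(b,b')=n_\nu(\x(t_f),\dot\x(t_f))$ and set
\begin{multline*}
\boldsymbol\xi(t)=\chi(t-t_0)\,\chi(t_f-t)\,n_g(\x(t))\\
+\big(1-\chi(t_f-t)\big)\big(b+(t-t_f)b'\big).
\end{multline*}
This function is bounded in $W^{2,\infty}$, uniformly over $\mathcal R$. It vanishes together with its derivative on $[0,t_0]$, equals $n_g(\x)$ on $[t_0+h,t_f-h]$, and has terminal value and derivative $(b,b')$. Put $\tilde\x=\x+s\boldsymbol\xi$.

If $g(\x(t))\ge-\beta$, then $t\in[t_0+h,t_f-h]$ by Step 2, and \eqref{eq:desc} gives $g(\tilde\x(t))\le\delta-s$. At all other times,
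\[
g(\tilde\x(t))\le-\beta+O(s)\le\delta-s,
\]
provided $s_0$ is small. The same two cases apply to $\nu$ at time $t_f$. So the violation of $\tilde\x$ is at most $\delta-s$. Since $F$ is Lipschitz, there is also a uniform constant $K>0$ with
\[
|a_{\tilde\x}|\le|a_\x|+Ks .
\]

\emph{Step 4: the new mass.} Let $L=K\overline m\,\big((\overline m/T)\vee(\bar t/c)\big)$, and decrease $s_0$ so that $2Ls_0<\underline m$. Define
\[
\hat\m(t)=\lambda\,\m(t)\,e^{-Kst/c},\qquad\lambda=1-\frac{Ls}{\m(0)} .
\]
Then $-c\,\dot{\hat\m}=\lambda e^{-Kst/c}(-c\,\dot\m+Ks\,\m)$. By \eqref{eq:rel},
\[
\hat\m\,|a_{\tilde\x}|\le-c\,\dot{\hat\m}\le\lambda(T+Ks\overline m)\le T,
\]
where the last step uses $\lambda\le1-Ks\overline m/T$. Thus $(\tilde\x,\hat\m)$ is a relaxed trajectory. It has $\hat\m(0)=\m(0)-Ls$ and
\[
\hat\m(t_f)\ge\m(t_f)-Ls-\overline mKs\bar t/c\ge\m(t_f)-2Ls .
\]
This proves (a).

For (b), let $\ell(t)=m_0-Tt/c$ and $\tilde\m=\hat\m\vee\ell$, so that $\tilde\m(0)=m_0$. For small $s_0$ we have $\hat\m\ge\underline m-2Ls_0>\ell(t_0)$. The set $\{\ell>\hat\m\}$ is therefore contained in $[0,t_0]$. There $a_{\tilde\x}=a_\x$ and $\ell\le\m$, so $\ell\,|a_{\tilde\x}|\le T=-c\,\dot\ell$. On the complement, $\tilde\m=\hat\m$ and their derivatives agree almost everywhere. Hence $(\tilde\x,\tilde\m)$ satisfies \eqref{eq:rel} and \eqref{eq:trade}.
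\end{proof}

\end{document}
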